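\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}

\begin{document}

\title{Sharp iteration-complexity of a Jacobi-type non-Euclidean ADMM for multi-block nonconvex programs\\ with a H\"older last block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Melo and Monteiro proved that a Jacobi-type non-Euclidean proximal alternating direction method of multipliers (ADMM) finds a $\rho$-stationary point of a multi-block linearly constrained nonconvex program in $\cO(\rho^{-2})$ iterations, provided that the last block has a Lipschitz gradient. We remove this requirement without changing the iteration. If the last block has H\"older regularity of order $s\in[0,2]$, the method needs $\cO(\rho^{-(4-s)})$ iterations for $s\le1$, $\cO(\rho^{-3})$ for $1\le s\le 3/2$, and $\cO(\rho^{-s/(s-1)})$ for $s\ge3/2$. The other blocks are only lower semicontinuous. We also show that no choice of constant penalty, relaxation and Euclidean proximal parameters does better. Both results are proved with separate tolerances for stationarity and feasibility.
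\end{abstract}

\section{Introduction}

Our subject is the problem
\begin{equation}\label{prob}
\min\Big\{F(x):=\sum_{i=1}^p f_i(x_i)\;:\;\sum_{i=1}^pA_ix_i=b\Big\},
\end{equation}
in which $p\ge2$, each $f_i:\R^{n_i}\to(-\infty,\infty]$ is proper and lower semicontinuous, $A_i\in\R^{d\times n_i}$ and $b\in\R^d$. In applications $f_p$ is often a loss or a regularizer. Many standard choices have no Lipschitz gradient, for example $\|\cdot\|_s^s$ with $0<s<2$ and the cardinality function.

Melo and Monteiro \cite{MM} studied an ADMM for \eqref{prob} based on the augmented Lagrangian
\[
\cL_\beta(x,\lambda):=F(x)-\Big\langle\lambda,\sum_{i=1}^pA_ix_i-b\Big\rangle+\frac\beta2\Big\|\sum_{i=1}^pA_ix_i-b\Big\|^2 .
\]
It minimizes $\cL_\beta$ plus a Bregman distance over each block in parallel, and then takes a multiplier step of size $\theta\beta$ with $\theta\in(0,2)$. Their main theorem gives an $\cO(1/\sqrt k)$ rate for the residuals when $A_p$ satisfies a range condition and $\nabla f_p$ is Lipschitz continuous.

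We extend that theorem to last blocks which need not be differentiable or even continuous, on a parameter region containing theirs (Theorem~\ref{thm:rate}). We then determine the complexity of the method on the H\"older scale $s\in[0,2]$. Here $s=0$ means that $f_p$ is bounded, $s=1$ that it is Lipschitz, and $s=2$ that its gradient is Lipschitz. For a stationarity tolerance $\rho$ and a feasibility tolerance $\eta$ in the range \eqref{tol} below, the complexity is of order $\beta_s\rho^{-2}$, where
\begin{equation}\label{betas}
\beta_s:=\begin{cases}
\eta^{s-2}, & 0\le s\le1,\\[1mm]
\rho^{-1}(\rho/\eta)^{(3-2s)/(2-s)}, & 1\le s\le 3/2,\\[1mm]
\rho^{-(2-s)/(s-1)}, & 3/2\le s\le2.
\end{cases}
\end{equation}
Theorem~\ref{thm:upper} is the upper bound, and its case $s=2$ is the bound of \cite{MM}. Theorem~\ref{thm:lower} is the matching lower bound. The change of regime at $s=3/2$ comes from the relaxation parameter. Above this value we keep $\theta$ of constant order, and below it we gain by letting $\theta$ decrease with the tolerances.

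For convex problems, ADMM goes back to \cite{GM,GlM} and its complexity analysis to \cite{MS}. A proximal Jacobi variant is analyzed in \cite{DLPY}. Small multiplier steps are used in \cite{HL} to obtain convergence with many blocks.

For nonconvex problems, most analyses assume a last block with Lipschitz gradient (see, e.g., \cite{BN,GMM,JLMZ,WYZ}). The closest results without this assumption are as follows, with $\epsilon:=\min\{\rho,\eta\}$. Paper \cite{Sub} obtains $\cO(\epsilon^{-4})$ for a Jacobi scheme applied to a penalty reformulation. Paper \cite{Yuan} obtains $\cO(\epsilon^{-3})$ for a sequential ADMM with smoothing, when the nonsmooth part of the last block is convex and Lipschitz. For weakly convex problems with compact domains and a Slater point, $\cO(\epsilon^{-3})$ is proved in \cite{KM,MGMS} for sequential ADMMs, and $\cO(\rho^{-2}\eta^{-1})$ in the recent paper \cite{MMS} for a Jacobi-type one. Accelerated penalty methods reach $\tilde\cO(\epsilon^{-5/2})$ in the weakly convex setting \cite{LMX}. The bound $\cO(\epsilon^{-2})$ is known for box constraints \cite{ZL} and for prox-regular problems satisfying a subtransversality condition \cite{LYCM}. Most of these works dispense with the range condition. We keep it, but use no convexity, weak convexity, prox-regularity or compactness.

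We know of no earlier ADMM bound that exploits H\"older regularity of the last block. Two of our exponents have appeared for other methods: $4-s$ for a smoothing method for $\ell_s$ minimization \cite{LMDZ}, and $s/(s-1)$ for unconstrained minimization \cite{CGT}. For $1<s<3/2$ and $\rho^{1/(s-1)}<\eta<\rho$, the quantity $\beta_s\rho^{-2}$ is smaller than both $\rho^{-2}\eta^{-1}$ and $\rho^{-s/(s-1)}$. For instance, $s=5/4$ and $\eta=\rho^2$ give $\rho^{-11/3}$, against $\rho^{-4}$ and $\rho^{-5}$.

Lemma~\ref{lem:basic} is taken from \cite{MM}, and treating a H\"older function as an inexactly smooth one is an idea of \cite{DGN}. The new step in the upper bound is to estimate the infeasibility over windows of about $1/\theta$ iterations, so that the inexactness is paid once per window. The lower bound uses rotating orbits in the plane, a device applied to the heavy-ball method in \cite{GTD}. It concerns this ADMM with constant parameters and is not an oracle bound for all algorithms.

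Subsection~\ref{sec:not} fixes notation. Section~\ref{sec:main} gives the assumptions, the method and the upper bounds, and Section~\ref{sec:lower} gives the lower bound. Two technical lemmas are proved in the appendix.

\subsection{Notation and basic facts}\label{sec:not}

Norms are Euclidean or spectral, and $\partial$ is the limiting subdifferential \cite{RW}. If $x\in\dom f$ minimizes $f+\ell$ and $\ell$ is differentiable at $x$, then $-\nabla\ell(x)\in\partial f(x)$. If $f$ is continuously differentiable near $x$, then $\partial f(x)=\{\nabla f(x)\}$. For a sequence of vectors $u=\{u^j\}$ we write
\[
\Delta u^j:=u^j-u^{j-1},\qquad |u|_k:=\Big(\sum_{j=1}^k\|u^j\|^2\Big)^{1/2}.
\]

\begin{definition}
Let $H>0$. For $s\in[0,1]$, $\mathcal C^s(H)$ is the class of real-valued lower semicontinuous functions $\psi$ such that $|\psi(y')-\psi(y)|\le H\|y'-y\|^s$ for all $y\ne y'$. For $s\in(1,2]$, it is the class of differentiable functions $\psi$ such that $\|\nabla\psi(y')-\nabla\psi(y)\|\le H\|y'-y\|^{s-1}$ for all $y,y'$.
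\end{definition}

Considering separately $u\le t$ and $u>t$ shows that
\begin{equation}\label{split}
u^\nu\le t^{\nu-1}u+t^\nu\qquad\forall\,u,t>0,\ \nu\in[0,1].
\end{equation}

\section{The Jacobi-type ADMM and its rate without a Lipschitz gradient}\label{sec:main}

We use the following notion of approximate critical point.

\begin{definition}
A point $x$ is $(\rho,\eta)$-stationary for \eqref{prob} if $\|\sum_iA_ix_i-b\|\le\eta$ and there is $\lambda\in\R^d$ such that $\dist(A_i^*\lambda,\partial f_i(x_i))\le\rho$ for $i=1,\ldots,p$.
\end{definition}

Our assumptions are:
\begin{itemize}
\item[{\bf(A0)}] each $f_i$ is proper and lower semicontinuous;
\item[{\bf(A1)}] $A_p\ne0$, and the range of $A_p$ contains $b$ and the ranges of $A_1,\ldots,A_{p-1}$;
\item[{\bf(A2)}] $f_p$ is real-valued, and there are a map $G:\R^{n_p}\to\R^{n_p}$ and scalars $L,\delta,\xi\ge0$ such that, for all $y,y'$,
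\begin{align}
\|G(y')-G(y)\|&\le L\|y'-y\|+\delta,\label{A2a}\\
f_p(y')&\le f_p(y)+\inner{G(y)}{y'-y}+\frac L2\|y'-y\|^2+\delta\|y'-y\|+\xi;\label{A2b}
\end{align}
\item[{\bf(A3)}] $v(\bar\beta)>-\infty$ for some $\bar\beta\ge0$, where $v(\beta):=\inf_x\cL_\beta(x,0)$.
\end{itemize}
The setting of \cite{MM} is the case $G=\nabla f_p$ and $\delta=\xi=0$. We denote by $\sigma$ the smallest positive singular value of $A_p$, and set $\bar\sigma:=\max_i\|A_i\|$.

\subsection{The method}

As in \cite{MM}, $\mathcal D_Z(m,M)$ is the set of real-valued functions $w$ that are differentiable on $Z$, have $M$-Lipschitz gradient on $Z$, and satisfy
\[
(dw)_z(z'):=w(z')-w(z)-\inner{\nabla w(z)}{z'-z}\ge\frac m2\|z'-z\|^2\qquad\forall z,z'\in Z.
\]
For $\theta\in(0,2)$ we put
\[
\tau:=\frac1{1-|1-\theta|},\qquad\gamma_\theta:=\theta\tau^2,\qquad\theta_1:=\min\{\theta,1\}.
\]

\medskip\hrule\medskip
\noindent{\bf Non-Euclidean proximal Jacobi ADMM (NEPJ-ADMM)}
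\medskip\hrule
\begin{itemize}
\item[(0)] Take $x_i^0\in Z_i:=\dom f_i$ and $\lambda^0\in\R^d$. Take $\alpha>0$, $\theta\in(0,2)$, a positive $\beta\ge\bar\beta$, and $M_i\ge m_i>0$ such that
\begin{gather}
a_i:=\frac{m_i-(p-2+\alpha)\beta\|A_i\|^2}2>0\quad(i<p),\qquad
a_p:=\frac{m_p}2-\frac{(p-1)\beta\|A_p\|^2}{2\alpha}>0,\label{P1}\\
q:=\left(4\gamma_\theta\theta_1^2\beta\sum_{i<p}\frac{\|A_i\|^2}{a_i}+\frac{\gamma_\theta(L+2\theta_1M_p)^2}{\beta\sigma^2a_p}\right)^{1/2}<1.\label{P2}
\end{gather}
Set $k=1$.
\item[(1)] For $i=1,\ldots,p$ in parallel, pick $w_i^k\in\mathcal D_{Z_i}(m_i,M_i)$ and find
\begin{equation}\label{sub}
x_i^k\in\argmin_{x_i}\big\{\cL_\beta(x_{<i}^{k-1},x_i,x_{>i}^{k-1},\lambda^{k-1})+(dw_i^k)_{x_i^{k-1}}(x_i)\big\}.
\end{equation}
\item[(2)] Set $\lambda^k=\lambda^{k-1}-\theta\beta\big(\sum_iA_ix_i^k-b\big)$, increase $k$ by one, and return to step (1).
\end{itemize}
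\hrule\medskip

Steps (1) and (2) are those of \cite{MM}. As in that paper, the subproblems are assumed to have solutions. For the quadratic kernels used later, this follows from (A0) and (A3).

Step (0) admits every parameter choice of \cite{MM}. Indeed, the conditions imposed there imply
\[
a_i>4\gamma_\theta(p+1)\beta\|A_i\|^2\quad(i<p),\qquad a_p>\frac{2\gamma_\theta(p+1)(L^2+2M_p^2)}{\beta\sigma^2}.
\]
Since $(L+2M_p)^2\le3(L^2+2M_p^2)$, these give $q^2\le\frac{p-1}{p+1}+\frac3{2(p+1)}<1$.

\subsection{Convergence rate analysis}

Throughout this subsection (A0)--(A3) hold and $\{(x^k,\lambda^k)\}$ is generated by the NEPJ-ADMM. For $k\ge0$, let $r^k:=\sum_iA_ix_i^k-b$ and $\cL_k:=\cL_\beta(x^k,\lambda^k)$. For $k\ge1$, let
\begin{gather*}
\hat\lambda^k:=\lambda^{k-1}-\beta r^k,\qquad E_k:=\sum_{i=1}^pa_i|\Delta x_i|_k^2,\\
\omega_i^k:=\nabla w_i^k(x_i^k)-\nabla w_i^k(x_i^{k-1}),\qquad
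R_i^k:=\omega_i^k-\beta\sum_{l\ne i}A_i^*A_l\Delta x_l^k .
\end{gather*}
Note that $\|\omega_i^k\|\le M_i\|\Delta x_i^k\|$. The first lemma collects the facts from \cite{MM} that do not depend on smoothness.

\begin{lemma}\label{lem:basic}
For every $k\ge1$:
\begin{itemize}
\item[(a)] $A_i^*\hat\lambda^k-R_i^k\in\partial f_i(x_i^k)$ for $i=1,\ldots,p$;
\item[(b)] $\cL_k-\cL_0\le-E_k+\theta\beta|r|_k^2$;
\item[(c)] $\cL_k\ge v(\beta)+(\|\lambda^k\|^2-\|\lambda^{k-1}\|^2)/(2\theta\beta)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The objective in \eqref{sub} has the form $f_i+\ell_i^k$, where $-\nabla\ell_i^k(x_i^k)=A_i^*\hat\lambda^k-R_i^k$.

(b) Expanding the quadratic term shows that $\cL_\beta(x^k,\lambda^{k-1})-\cL_{k-1}$ equals
\[
\sum_{i=1}^p\big[\cL_\beta(x_{<i}^{k-1},x_i^k,x_{>i}^{k-1},\lambda^{k-1})-\cL_{k-1}\big]+\beta\sum_{l<i}\inner{A_l\Delta x_l^k}{A_i\Delta x_i^k}.
\]
By \eqref{sub}, the $i$-th bracket is at most $-m_i\|\Delta x_i^k\|^2/2$. Bound the inner products by $2\inner{u}{u'}\le t\|u\|^2+\|u'\|^2/t$, with $t=1$ if $i<p$ and $t=\alpha$ if $i=p$. The displayed quantity is then at most $-\sum_ia_i\|\Delta x_i^k\|^2$. The multiplier update increases $\cL_\beta$ by $\theta\beta\|r^k\|^2$. Summing over the iterations gives (b).

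(c) We have $\cL_k\ge v(\beta)-\inner{\lambda^k}{r^k}=v(\beta)+\inner{\lambda^k}{\Delta\lambda^k}/(\theta\beta)$, and $2\inner{\lambda^k}{\Delta\lambda^k}\ge\|\lambda^k\|^2-\|\lambda^{k-1}\|^2$.
\end{proof}

Assumption (A2) does not bound all subgradients of $f_p$, but it controls those the method produces. Define
\[
g^k:=A_p^*\hat\lambda^k-R_p^k,\qquad e^k:=g^k-G(x_p^k)\quad(k\ge1),\qquad e^0:=A_p^*\lambda^0-G(x_p^0).
\]

\begin{lemma}\label{lem:e}
For every $k\ge1$, we have $\|e^k\|\le\hat\delta:=\delta+\sqrt{2\xi(L+M_p+\beta\|A_p\|^2)}$.
\end{lemma}
\begin{proof}
The point $x_p^k$ is a global minimizer of $f_p+\ell_p^k$, and $\nabla\ell_p^k$ is Lipschitz on $\R^{n_p}$ with constant $M':=M_p+\beta\|A_p\|^2$. Hence
\[
f_p(y')\ge f_p(x_p^k)+\inner{g^k}{y'-x_p^k}-\frac{M'}2\|y'-x_p^k\|^2\qquad\forall y'.
\]
If $e^k\neq0$, compare this with \eqref{A2b} at $y=x_p^k$ and $y'=y+te^k/\|e^k\|$. This gives $\|e^k\|\le\delta+(L+M')t/2+\xi/t$. Now take the infimum over $t>0$.
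\end{proof}

The infeasibilities will be expressed through a linear operator $T$ on sequences. Given $\{u^j\}_{j\ge1}$, extended by $u^j=0$ for $j\le0$, set
\begin{equation}\label{T}
(Tu)^j:=\sum_{l\ge0}(1-\theta)^l\Delta u^{j-l}=u^j-\theta\sum_{l\ge1}(1-\theta)^{l-1}u^{j-l}.
\end{equation}

\begin{lemma}\label{lem:T}
For every $k\ge1$:
\begin{itemize}
\item[(a)] $|Tu|_k\le2\theta_1\tau|u|_k$ for every sequence $u$;
\item[(b)] if $u^j=\bar u$ for all $j\ge1$, then $|Tu|_k\le\sqrt\tau\,\|\bar u\|$;
\item[(c)] if $u^j=G(x_p^j)-G(x_p^0)$ for all $j\ge1$, then $|Tu|_k\le\tau\big(L|\Delta x_p|_k+\theta_1\delta\sqrt k\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:T}.
\end{proof}

For $\theta\le1$ the coefficient of $\delta\sqrt k$ in (c) equals one, whereas comparing only consecutive iterates would give $1/\theta$. This is what makes a small $\theta$ useful. The next result bounds the total increase of $\cL_\beta$ due to the multiplier updates.

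\begin{proposition}\label{prop:r}
Let $D:=\delta+2\hat\delta$ and
\[
N_k:=\frac{\theta\tau\|e^0\|^2+\gamma_\theta\theta_1^2D^2k}{\beta\sigma^2}.
\]
Then $\theta\beta|r|_k^2\le qE_k+2N_k/(1-q)$ for every $k\ge1$.
\end{proposition}
\begin{proof}
Put $c^k:=\sum_{i<p}A_i\Delta x_i^k$. The definition of $g^k$ and step (2) give
\[
g^k+\omega_p^k=A_p^*\Big(\lambda^0-\theta\beta\sum_{j=1}^{k-1}r^j-\beta r^k+\beta c^k\Big).
\]
Let $W$ be the pseudoinverse of $A_p^*$. Then $\|W\|=1/\sigma$, and $WA_p^*$ is the orthogonal projection onto the range of $A_p$. By (A1), this range contains all $r^j$ and $c^j$. Applying $W$, we obtain
\[
\beta r^k+\theta\beta\sum_{j=1}^{k-1}r^j=u^k:=We^0-W\big(G(x_p^k)-G(x_p^0)\big)-W(e^k+\omega_p^k)+\beta c^k .
\]
Thus $\beta r^1=u^1$ and $\beta r^k=(1-\theta)\beta r^{k-1}+\Delta u^k$ for $k\ge2$. In other words, $\beta r^k=(Tu)^k$ for $k\ge1$.

The operator $T$ commutes with $W$. Apply Lemma~\ref{lem:T}(b) to the first term of $u$, part (c) to the second, and part (a) to the other two. With Lemma~\ref{lem:e}, this yields
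\[
\beta|r|_k\le2\theta_1\tau\beta\sum_{i<p}\|A_i\|\,|\Delta x_i|_k+\frac{\tau(L+2\theta_1M_p)}\sigma|\Delta x_p|_k+\frac{\sqrt\tau\,\|e^0\|+\theta_1\tau D\sqrt k}\sigma .
\]
Multiply by $\sqrt{\theta/\beta}$ and use the Cauchy--Schwarz inequality and \eqref{P2}. We get
\[
\sqrt{\theta\beta}\,|r|_k\le q\sqrt{E_k}+\sqrt{2N_k}.
\]
The claim follows from $(t+t')^2\le t^2/q+t'^2/(1-q)$.
\end{proof}

We can now state the extension of the main theorem of \cite{MM}.

\begin{theorem}\label{thm:rate}
Assume (A0)--(A3), and define
\[
\Omega_k:=\max\{\cL_0-v(\beta),0\}+\frac{\|\lambda^0\|^2}{\theta\beta k}+N_k,\qquad
\chi_i^2:=\frac{M_i^2}{a_i}+\beta^2\sum_{l\ne i}\frac{\|A_i^*A_l\|^2}{a_l}.
\]
For every $k\ge1$ there is $j\in\{1,\ldots,k\}$ such that, for $i=1,\ldots,p$,
\[
0\in\partial f_i(x_i^j)-A_i^*\hat\lambda^j+R_i^j,\qquad
\|R_i^j\|\le\frac{4\chi_i}{1-q}\sqrt{\frac{\Omega_k}k},\qquad
\|r^j\|\le\frac4{1-q}\sqrt{\frac{\Omega_k}{\theta\beta k}}.
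\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:basic}(b),(c) and Proposition~\ref{prop:r} give, for every $j\ge1$,
\[
(1-q)E_j\le\cL_0-v(\beta)+\frac{\|\lambda^{j-1}\|^2-\|\lambda^j\|^2}{2\theta\beta}+\frac{2N_j}{1-q}.
\]
Sum over $j=1,\ldots,2k$ and divide by $k$. Since $\sum_{j\le2k}E_j\ge kE_k$ and $N_j\le2N_k$ for $j\le 2k$, we find
\[
(1-q)E_k\le2\big(\cL_0-v(\beta)\big)+\frac{\|\lambda^0\|^2}{2\theta\beta k}+\frac{8N_k}{1-q}\le\frac{8\Omega_k}{1-q}.
\]
Proposition~\ref{prop:r} then gives $\theta\beta|r|_k^2\le8\Omega_k/(1-q)^2$. Hence some $j\le k$ satisfies
\[
\sum_{i=1}^pa_i\|\Delta x_i^j\|^2+\theta\beta\|r^j\|^2\le\frac{16\,\Omega_k}{(1-q)^2k}.
\]
Finally, $\|R_i^j\|^2\le\chi_i^2\sum_la_l\|\Delta x_l^j\|^2$ by the Cauchy--Schwarz inequality, and the inclusion is Lemma~\ref{lem:basic}(a).
\end{proof}

If $\delta=\xi=0$, then $D=0$ and $\Omega_k\le\Omega_1$, which gives the $\cO(1/\sqrt k)$ rate of \cite{MM}. In general, for $\theta\le1$, the ratio $\Omega_k/k$ tends to $\theta D^2/(\beta\sigma^2)$. We next choose the parameters so that this limit is small enough.

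\subsection{Iteration-complexity for a H\"older last block}

Fix $s\in[0,2]$, and replace (A2) by:
\begin{itemize}
\item[{\bf(H$_s$)}] $f_p=\varphi+\psi$ with $\varphi\in\mathcal C^2(H)$ and $\psi\in\mathcal C^s(H)$.
\end{itemize}
We take $G:=\nabla\varphi$ if $s\le1$ and $G:=\nabla f_p$ if $s>1$. The tolerances satisfy
\begin{equation}\label{tol}
0<\eta\le\rho\le1/3,\qquad\text{and}\quad\eta\ge\rho^{1/(s-1)}\ \text{ if }s>1.
\end{equation}
Smaller values of $\eta$ are not needed when $s>1$. Once $\|r^j\|\le\rho^{1/(s-1)}$, a least-norm correction of $x_p^j$ gives exact feasibility and changes $\nabla f_p$ by $\cO(\rho)$.

We call a starting point \emph{$\Delta_0$-admissible} if
\[
\max\big\{F(x^0)-v(\bar\beta),\ \beta\|r^0\|^2,\ \|\lambda^0\|^2,\ \|G(x_p^0)\|^2\big\}\le\Delta_0 .
\]
By (A1), any $x_i^0\in Z_i$, $i<p$, can be completed to a feasible $x^0$. For such a point, $\Delta_0$ can be chosen independently of $\beta$.

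\begin{theorem}\label{thm:upper}
Assume (A0), (A1), (A3) and (H$_s$), and let $\Delta_0>0$. There are constants $C_1,C_2$, depending only on $s,H,p,\sigma,\bar\sigma,\bar\beta,\Delta_0$, with the following property. For tolerances satisfying \eqref{tol}, let $\beta_s$ be as in \eqref{betas} and take
\[
\beta=C_1\beta_s,\qquad w_i^k=\frac{(p+1)\bar\sigma^2\beta}2\|\cdot\|^2,
\]
with $\theta\in(0,1)$ given by \eqref{theta} below. Then, from any $\Delta_0$-admissible starting point, the NEPJ-ADMM generates a $(\rho,\eta)$-stationary iterate within $C_2\beta_s\rho^{-2}$ iterations.
\end{theorem}
\begin{proof}
Suppose first that (A2) holds for some $(L,\delta,\xi)$, to be specified below. Put
\begin{equation}\label{theta}
\Lambda:=\max\Big\{\frac\rho\eta,\frac{4L}{\sigma\bar\sigma}\Big\}\ge1,\qquad
\theta:=\frac{\Lambda^2}{\beta^2},\qquad\bar\theta:=\frac{\sigma^2}{72(p+1)^2\bar\sigma^2},
\end{equation}
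and suppose that $\beta\ge\max\{\bar\beta,\Lambda/\sqrt{\bar\theta}\}$. Then $\beta\ge1$ and $\theta\le\bar\theta<1$, so $\gamma_\theta=\tau=1/\theta$. With $\alpha=1$ and $m_i=M_i=(p+1)\bar\sigma^2\beta$, we have $a_i\ge\bar\sigma^2\beta$ and $\chi_i^2\le2(p+1)^2\bar\sigma^2\beta$ for all $i$. Moreover,
\[
q^2\le\theta\Big(4(p-1)+\frac{8(p+1)^2\bar\sigma^2}{\sigma^2}\Big)+\frac{2L^2}{\Lambda^2\sigma^2\bar\sigma^2}\le\frac18+\frac18 .
\]
Thus \eqref{P1} and \eqref{P2} hold with $q\le1/2$.

Admissibility gives $\cL_0-v(\beta)\le3\Delta_0$ and $\|e^0\|^2\le2(\bar\sigma^2+1)\Delta_0$. For $k\ge\beta$ we also have $\theta\beta k\ge\Lambda^2\ge1$. So, for such $k$, Theorem~\ref{thm:rate} provides $j\le k$ with
\[
\max\big\{\|R_1^j\|^2,\ldots,\|R_p^j\|^2,\ \Lambda^2\|r^j\|^2\big\}\le C_0\Big(\frac\beta k+\frac{\Lambda^2D^2}{\beta^2}\Big),
\]
where $C_0\ge1$ depends only on $p,\sigma,\bar\sigma,\Delta_0$. Take $k=\lceil2C_0\beta/\rho^2\rceil$. If
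\begin{equation}\label{need}
\beta\ge\max\Big\{\bar\beta,\ \frac\Lambda{\sqrt{\bar\theta}},\ \sqrt{2C_0}\,\frac{\Lambda D}\rho\Big\},
\end{equation}
then the right-hand side above is at most $\rho^2$. In that case $x^j$ is $(\rho,\eta)$-stationary, because $\Lambda\ge\rho/\eta$.

It remains to choose $(L,\delta,\xi)$ so that \eqref{need} holds for $\beta=C_1\beta_s$. Note that $\beta_s\ge1$. The constants implied by $\cO(\cdot)$ below do not depend on $\rho$, $\eta$ or $C_1\ge1$.

\smallskip
\emph{Case $s\le1$.} By \eqref{split} with $\nu=s$ and $t=\eta$, (A2) holds with
\[
L=H,\qquad\delta=H\eta^{s-1},\qquad\xi=H\eta^s .
\]
Then $\Lambda=\cO(\rho/\eta)=\cO(\beta_s)$ and $D=\cO(\eta^{s-1}+\sqrt{\beta\eta^s})$. Hence $\Lambda D/\rho=\cO(\beta_s+\sqrt{\beta\beta_s})$, and \eqref{need} holds for $C_1$ large.

\smallskip
\emph{Case $s>1$.} Let $\nu:=s-1$. Set $t:=(\eta/\rho)^{1/(1-\nu)}$ if $s\le3/2$, and $t:=\rho^{1/\nu}$ otherwise. In both cases, \eqref{tol} and \eqref{betas} give
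\[
t\le1,\qquad t^\nu\ge\rho,\qquad t^{\nu-1}\ge\rho/\eta,\qquad t^{2\nu-1}/\rho=\beta_s .
\]
By \eqref{split}, inequality \eqref{A2a} holds with $L=2Ht^{\nu-1}$ and $\delta=Ht^\nu$. Integrating it along segments gives \eqref{A2b} with $\xi=0$. Then $\Lambda=\cO(t^{\nu-1})=\cO(\beta_s)$ and $\Lambda D/\rho=\cO(t^{2\nu-1}/\rho)=\cO(\beta_s)$. Again \eqref{need} holds for $C_1$ large.
\end{proof}

\section{A matching lower bound for the NEPJ-ADMM}\label{sec:lower}

This section shows that no other constant parameters improve the order in Theorem~\ref{thm:upper}. We take $p=2$, $n_1=n_2=d=2$, $A_1=A_2=I$ and $b=0$, and identify $\R^2$ with $\C$. We consider steps (1) and (2) with $w_i^k=m_i|\cdot|^2/2$ and \emph{arbitrary} $\beta,\theta,m_1,m_2>0$. The restrictions in step (0) are not imposed.

A \emph{normalized instance} consists of proper lower semicontinuous functions $f_1,f_2$ and a starting point, such that $f_2\in\mathcal C^s(1)$, (A3) holds with $\bar\beta=0$, and the starting point is $1$-admissible (with $\varphi=0$). Theorem~\ref{thm:upper} applies to all normalized instances, with constants depending only on $s$.

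Put
\[
h:=\theta\beta,\qquad P_i:=\beta+m_i,\qquad S:=P_1+P_2,\qquad P:=P_1P_2/S .
\]
Then $\beta\le S/2$ and $P\le\min\{P_1,P_2,S/4\}$. Subproblem \eqref{sub} becomes
\begin{equation}\label{sub2}
x_i^k\in\argmin_u\Big\{f_i(u)-\inner{\pi^k}u+\frac{P_i}2|u-x_i^{k-1}|^2\Big\},\qquad\pi^k:=\lambda^{k-1}-\beta r^{k-1}.
\end{equation}
If each $f_i$ is continuously differentiable near $x_i$, then $(\rho,\eta)$-stationarity of $x$ requires
\begin{equation}\label{nec}
|x_1+x_2|\le\eta,\qquad|\nabla f_1(x_1)-\nabla f_2(x_2)|\le2\rho .
\end{equation}

Our instances are built from truncated quadratics. For $t>0$ define
\[
Q_{\kappa,t}(u):=\begin{cases}\kappa\int_0^{|u|}\min\{y,t\}\,dy,&\kappa\ge0,\\[1mm]
\kappa\int_0^{|u|}\max\{0,\min\{y,2t-y\}\}\,dy,&\kappa<0.\end{cases}
\]

\begin{lemma}\label{lem:Q}
The function $Q=Q_{\kappa,t}$ has the following properties:
\begin{itemize}
\item[(a)] if $|u|\le t$, then $\nabla Q(u)=\kappa u$ and $Q(u)-\inf Q\le|\kappa|t^2$;
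\item[(b)] if $\kappa>-P_i$, then $Q+P_i|\cdot|^2/2$ is strongly convex;
\item[(c)] if $2|\kappa|t^{2-s}\le1$, and either $s>1$ or $\kappa<0$, then $Q\in\mathcal C^s(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
The gradient of $Q$ is $|\kappa|$-Lipschitz and has norm at most $|\kappa|t$. For $\kappa\ge0$, $Q$ is convex and nonnegative. For $\kappa<0$, its values lie in $[-|\kappa|t^2,0]$. This gives (a) and (b). Part (c) follows from $|\nabla Q(u)-\nabla Q(u')|\le|\kappa|\min\{|u-u'|,2t\}$ when $s>1$. When $s\le1$ and $\kappa<0$, it follows from $|Q(u)-Q(u')|\le|\kappa|t\min\{|u-u'|,t\}$.
\end{proof}

We next describe geometric trajectories of the method. For $z\in\C\setminus\{0,1\}$, put $\mu:=1-1/z$ and $Z:=-(h/\mu+\beta)/z$. Suppose that $X_i\in\C$ and $\kappa_i\in\R$ satisfy
\begin{equation}\label{mode}
X_1+X_2=1,\qquad(\kappa_i+P_i\mu)X_i=Z,\qquad\kappa_i>-P_i\qquad(i=1,2).
\end{equation}
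For $\varepsilon>0$, consider the sequences
\begin{equation}\label{orbit}
x_i^k=\varepsilon X_iz^k,\qquad\lambda^k=-\varepsilon hz^k/\mu\qquad(k\ge0).
\end{equation}
Since $z^k-z^{k-1}=\mu z^k$, they satisfy
\[
r^k=\varepsilon z^k,\qquad\Delta\lambda^k=-hr^k,\qquad\pi^k=\varepsilon Zz^k=\kappa_ix_i^k+P_i\Delta x_i^k .
\]
They are therefore the iterates of the method whenever the subproblems \eqref{sub2} are strongly convex and $\nabla f_i(x_i^k)=\kappa_ix_i^k$ for all $k$. Also, $\lambda^0=\pi^1+\beta r^0$ gives
\begin{equation}\label{lam0}
|\lambda^0|\le\varepsilon(|Zz|+\beta).
\end{equation}
The next lemma supplies trajectories with $|z|=1$.

\begin{lemma}\label{lem:orbit}
There is an absolute constant $C\ge1$ with the following property. If $h+2\beta<4P$ and $\sqrt{hS}\le\Lambda\le8S$, then \eqref{mode} has a solution with $|z|=1$, $z\ne1$, and
\[
|\kappa_i|\le C\Lambda,\qquad|X_i|\le CS/\Lambda,\qquad|Z|\le2S,\qquad|\kappa_1X_1-\kappa_2X_2|\ge\sqrt{hS}/C .
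\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:orbit}.
\end{proof}

\begin{proposition}\label{prop:S}
Let \eqref{tol} hold. Suppose that on every normalized instance some iterate $x^k$, $k\ge1$, is $(\rho,\eta)$-stationary. Then $S\ge c_s\beta_s$, where $c_s>0$ depends only on $s$.
\end{proposition}
\begin{proof}
Let $f_1$ be the indicator function of $\{0\}$, let $f_2=Q_{\kappa,2\eta}$ with $\kappa=-\eta^{s-2}/8$, and start from $(x^0,\lambda^0)=0$. By Lemma~\ref{lem:Q}, this instance is normalized. If $P_2<|\kappa|$, the objective of the second subproblem is strictly concave on the disc $|u|<2\eta$, so it has no minimizer there. Then $|r^k|=|x_2^k|\ge2\eta$ for all $k\ge1$, contrary to the hypothesis. Hence
\begin{equation}\label{S1}
S\ge\eta^{s-2}/8 .
\end{equation}
This proves the claim for $s\le1$ and for $s=2$. From now on, let $1<s<2$. In this range, \eqref{tol} implies $\beta_s\le1/\eta$ and $\rho/\eta\le\eta^{s-2}$.

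\smallskip
\emph{Case $h+2\beta\ge4P$.} The polynomial $P(z-1)^2+\beta(z-1)+hz$ is nonpositive at $z=-1$, so it has a real root $z\le-1$. For this root, $Z=P\mu$ and $1<\mu\le2$. Thus \eqref{mode} holds with $\kappa_i=0$ and $X_i=P/P_i$. Take $f_1=f_2=0$ and $\varepsilon=2\eta/|z|$ in \eqref{orbit}. Then $|r^k|\ge2\eta$ for all $k\ge1$. Moreover, $\beta|r^0|^2\le2S\eta^2$, and \eqref{lam0} gives $|\lambda^0|\le2S\eta$. If $S\eta\le1/2$, this instance would be normalized, which contradicts the hypothesis. Therefore $S>1/(2\eta)\ge\beta_s/2$.

\smallskip
\emph{Case $h+2\beta<4P$.} Put $\Lambda:=\max\{\rho/\eta,\sqrt{hS}\}$. From $h<S$ and \eqref{S1} we get $1\le\Lambda\le8S$. Take the solution given by Lemma~\ref{lem:orbit}, and define
\[
t:=(4C\Lambda)^{-1/(2-s)}<1,\qquad\varepsilon:=\frac{t\Lambda}{CS},\qquad f_i:=Q_{\kappa_i,t}.
\]
The points \eqref{orbit} satisfy $|x_i^k|\le t$. By Lemma~\ref{lem:Q}(a),(b), they are the iterates of the method.

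We check that this instance is normalized. We have $|\kappa_i|t^2\le|\kappa_i|t\le|\kappa_i|t^{2-s}\le1/4$. So $f_2\in\mathcal C^s(1)$, $F(x^0)-\inf F\le1/2$ and $|\nabla f_2(x_2^0)|\le1/4$. Also $S\varepsilon\le1/4$ and $\varepsilon\le8$. These give $\beta|r^0|^2\le1$ and, by \eqref{lam0}, $|\lambda^0|\le1$.

By hypothesis, some iterate satisfies \eqref{nec}. Hence $\varepsilon\le\eta$ and $\varepsilon\sqrt{hS}\le2C\rho$, which together give $\varepsilon\Lambda\le2C\rho$. Substituting $\varepsilon$ and $t$, we obtain
\begin{equation}\label{key}
\Lambda^{(3-2s)/(2-s)}\le C'S\rho,\qquad C':=2C^2(4C)^{1/(2-s)}.
\end{equation}
If $s\le3/2$, the exponent is nonnegative, and $\Lambda\ge\rho/\eta$ yields $S\ge\beta_s/C'$. If $s>3/2$, the exponent is negative, and $\Lambda\le8S$ yields $(8S)^{-(s-1)/(2-s)}\le C'\rho$. This means that $8S\ge(C')^{-(2-s)/(s-1)}\beta_s$.
\end{proof}

It remains to observe that a large $S$ makes the method slow.

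\begin{theorem}\label{thm:lower}
Let $s\in[0,2]$ and let \eqref{tol} hold. For every choice of $\beta,\theta,m_1,m_2>0$, which may depend on $s$, $\rho$ and $\eta$, there is a normalized instance on which no iterate $x^k$ with $1\le k<c_s\beta_s/(9\rho^2)$ is $(\rho,\eta)$-stationary.
\end{theorem}
\begin{proof}
If $S<c_s\beta_s$, Proposition~\ref{prop:S} gives an instance on which no iterate with $k\ge1$ is $(\rho,\eta)$-stationary. Otherwise, let $f_2=0$. Let $f_1(u)=-3\rho\,\Re u$ if $\Re u\le1/(3\rho)$, and $f_1(u)=\infty$ elsewhere. With $x^0=0$ and $\lambda^0=-3\rho P_2/S$, this instance is normalized. Induction in \eqref{sub2} gives
\[
x_1^k=-x_2^k=3\rho k/S,\qquad\lambda^k=\lambda^0\qquad\text{for }k<S/(9\rho^2).
\]
At these iterates $|\nabla f_1(x_1^k)-\nabla f_2(x_2^k)|=3\rho$, so \eqref{nec} fails.
\end{proof}

The same argument shows the role of the relaxation parameter. Let $1<s<2$, and suppose that $\theta\in(0,2)$ and the ratio $m_1/\beta=m_2/\beta\ge1$ are fixed independently of the tolerances. Then $h+2\beta<4P$ and $\Lambda$ is of order $S$. So \eqref{key} forces $\Omega(\rho^{-s/(s-1)})$ iterations in the worst case. For $\eta=\rho$ and $s<3/2$, this is of larger order than the $\cO(\rho^{-3})$ attained with the choice \eqref{theta}.

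\appendix
\section{Proof of Lemma~\ref{lem:T}}\label{app:T}

Delaying a sequence that vanishes for $j\le0$ does not increase $|\cdot|_k$. The second formula in \eqref{T} therefore gives $|Tu|_k\le(1+\theta\tau)|u|_k$. Since $1+\theta\tau=2\theta_1\tau$ for all $\theta\in(0,2)$, this proves (a). In (b) we have $(Tu)^j=(1-\theta)^{j-1}\bar u$, and $\sum_{l\ge0}(1-\theta)^{2l}\le\tau$.

For (c), set $x_p^j:=x_p^0$ for $j<0$, so that $u^j=G(x_p^j)-G(x_p^0)$ for every integer $j$. For $l\ge1$, a single application of \eqref{A2a} gives $\|u^j-u^{j-l}\|\le L\sum_{n=0}^{l-1}\|\Delta x_p^{j-n}\|+\delta$. By Minkowski's inequality,
\begin{equation}\label{window}
\Big(\sum_{j=1}^k\|u^j-u^{j-l}\|^2\Big)^{1/2}\le lL|\Delta x_p|_k+\delta\sqrt k .
\end{equation}
If $\theta\ge1$, then (c) follows from the first formula in \eqref{T} and \eqref{window} with $l=1$. If $\theta<1$, the positive weights $\theta(1-\theta)^{l-1}$, $l\ge1$, sum to one. Hence
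\[
(Tu)^j=\sum_{l\ge1}\theta(1-\theta)^{l-1}(u^j-u^{j-l}).
\]
Since $\sum_{l\ge1}l\theta(1-\theta)^{l-1}=1/\theta=\tau$, inequality \eqref{window} gives $|Tu|_k\le\tau L|\Delta x_p|_k+\delta\sqrt k$. This is (c), because $\theta_1\tau=1$. \qed

\section{Proof of Lemma~\ref{lem:orbit}}\label{app:orbit}

Dividing $\beta,h,P_i,\kappa_i,Z$ and $\Lambda$ by $S$, we may assume $S=1$. By symmetry, we may also assume $P_1\ge1/2\ge P_2$. Then $P=P_1P_2\le1/4$, $\beta\le1/2$ and $h<4P\le1$. We look for
\[
X_1=P_2+\zeta,\qquad X_2=P_1-\zeta,\qquad\kappa_i=Z/X_i-P_i\mu ,
\]
with $\zeta\in\C$ and $X_i\ne0$. The equations in \eqref{mode} then hold, and
\[
|\kappa_1X_1-\kappa_2X_2|=|\mu||\zeta|,\qquad P_1|X_1|^2+P_2|X_2|^2=P+|\zeta|^2,\qquad|Z|\le h/|\mu|+\beta .
\]
We must make each $\kappa_i$ real and larger than $-P_i$.

Let $z$ have modulus one and argument $\vartheta\in(0,\pi)$. Then $|\mu|=2\sin(\vartheta/2)$, $\Im\mu=\sin\vartheta$ and $\Im Z=(h/|\mu|^2+\beta)\sin\vartheta$. The number $\kappa_i$ is real exactly when
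\[
\Phi_i(\zeta):=\Im(Z\overline{X_i})-P_i|X_i|^2\sin\vartheta=0 .
\]
Given $K>0$, suppose that $\vartheta$ is chosen so that
\begin{equation}\label{freq}
|\mu|^2=\frac h{P+K^2-\beta}.
\end{equation}
Then $\Im Z=(P+K^2)\sin\vartheta$, so $\Phi_1+\Phi_2=0$ on the circle $|\zeta|=K$. Any zero of $\Phi_2$ on this circle thus makes both $\kappa_i$ real.

\medskip
\emph{Case 1: $h\le1/400$.} Let $K:=1/\min\{\Lambda,1/20\}$. Then $20\le K\le1/\sqrt h$ and $1/\Lambda\le K\le160/\Lambda$. The right-hand side of \eqref{freq} lies in $[h/(2K^2),2h/K^2]$, so \eqref{freq} has a solution $\vartheta\in(0,\pi/2)$. For $|\zeta|=K$ we have
\[
|Z|\le\sqrt{2h}\,K+\frac12\le2,\qquad K-1\le|X_i|\le K+1,\qquad|\kappa_i|\le\frac2{K-1}+\frac{\sqrt2}{K^2}\le\frac3K,
\]
and $|\mu||\zeta|\ge\sqrt{h/2}$. These give all four bounds of the lemma.

The circle traced by $X_2$ surrounds the origin. It therefore contains an arc along which $\arg(Z/X_2)$ runs from $0$ to $\pi/2$. At the first endpoint, $\Phi_2<0$. At the second,
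\[
\Phi_2=|X_2|\big(|Z|-P_2|X_2|\sin\vartheta\big)\ge|X_2|(K^2-K-1)\sin\vartheta>0 .
\]
Hence $\Phi_2$ vanishes at a point where $\Re(Z/X_2)>0$. At this point,
\[
\kappa_2=\Re(Z/X_2)-P_2(1-\cos\vartheta)>-P_2,\qquad\kappa_1\ge-3/K>-P_1 .
\]

\medskip
In the two remaining cases $h>1/400$. Then $P>1/1600$ and $1/20\le\Lambda\le8$. Besides $|Z|\le2$, it is enough to bound $|X_i|$ from above and below, and $|\mu||\zeta|$ from below, by positive absolute constants.

\medskip
\emph{Case 2: $h>1/400$ and $P\ge\beta+h/3$.} Let $K:=Ph/10<P_2$. The right-hand side of \eqref{freq} lies in $[h,3]$, so \eqref{freq} has a solution $\vartheta\in(0,2\pi/3]$. For $|\zeta|=K$ we have
\[
|Z|\le\sqrt h+\tfrac12\le2,\qquad P/2\le|X_i|\le2,\qquad|\mu||\zeta|\ge\sqrt h\,K,
\]
which are the required bounds. At the real points $\zeta=\pm K$, we have $X_2>0$ and $\Phi_2=X_2(K^2+P_2\zeta)\sin\vartheta$. These two values have opposite signs, so $\Phi_2$ has a zero on the circle.

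At this zero, take imaginary parts in the identity $(\kappa_i+P_i)z=zZ/X_i+P_i$. Since $\Im(zZ)=(h/2)\cot(\vartheta/2)\ge h/4$, we get
\[
(\kappa_i+P_i)|X_i|^2\sin\vartheta=\Im(zZ\overline{X_i})\ge P_2\,\Im(zZ)-K|Z|\ge\frac{Ph}4-\frac{Ph}5>0 .
\]
Thus $\kappa_i>-P_i$.

\medskip
\emph{Case 3: $h>1/400$ and $P<\beta+h/3$.} Take $z=-1$ and $\zeta=h/8$. Then $\mu=2$, $Z=\beta+h/2\le1/2$, and all quantities are real. We have $P\le X_i\le1$ and $|\mu||\zeta|=h/4$. Finally, $P_iX_i\le P+h/8<Z$, so $\kappa_i=Z/X_i-2P_i>-P_i$. \qed

\end{document}
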